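# Learning DNF Precursors in Polynomial Time from One Label per Bursty Bag

Claude

*Autonomous unpublished manuscript*

**Abstract**—Event forecasting from social media must search exponentially many keyword conjunctions while receiving a single label for each bag of messages. In the worst case this problem contains PAC learning of DNF formulas. We prove that it becomes tractable when keywords are bursty. In our model a bag is an arbitrarily correlated collection of threads, and the messages of a thread share slightly perturbed keyword rates. The label says whether some message satisfies an unknown DNF formula. If the threads have at least squared-logarithmic size, the label can be learned in polynomial time, with no queries, no message labels and no thread marks. More generally, for marked threads and an arbitrary noisy-OR mechanism, we compete in polynomial time with every bounded-weight linear model on normalized conjunctive features of logarithmic length. We also find the leading conjunctions of signed numerical models without a heredity assumption. The main tool is a hierarchy among the central moments of event-free bags. Removing the bursts, or replacing labeled bags by independently drawn labeled messages, makes the task as hard as learning juntas. Replacing OR by majority makes it hard for statistical query algorithms.

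**Index Terms**—conjunctive feature learning, multiple-instance learning, DNF formulas, smoothed analysis, event forecasting

## 1 Introduction

A single keyword seldom announces a protest or an outbreak, but several keywords in one message often do. Zhao, Chen and Ye [28] therefore forecast events from *numerical conjunctive features* (NCFs), which count the messages of one place and day that contain a given set of keywords. Their active set algorithm has a running time polynomial in the size of its final active set, but that size is not bounded. This leaves the underlying question open: can conjunctive precursors be learned in polynomial time from event labels alone?

Three obstacles stand in the way. **1) No hierarchy.** A conjunction can be decisive although none of its parts is correlated with the label. **2) One bit per bag.** We are never told which message preceded the event, and the label is a nonlinear function of all of them. **3) Arbitrary dependence.** Keywords are correlated with each other and across messages, differently in each location.

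We overcome these obstacles by using *burstiness*: related messages share keyword rates, and the rates fluctuate [9]. The following is a special case of our main result, Theorem 3.

> Take any distribution over bags of vectors in $\{0,1\}^n$. Replace each vector by $m$ noisy copies. Coordinate $j$ of each copy is flipped with a probability drawn uniformly from $[0.01,0.02]$, once for that vector and coordinate. Label the resulting bag, of size at most $r$, by whether some member satisfies an unknown $s$-term DNF formula. If $m\ge C_0\ln^2(rs/\varepsilon)$, the label can be learned to error $\varepsilon$ in time $\mathrm{poly}(n,r,s,1/\varepsilon)$.

The best previous bound that we know for this problem is $n^{O(\log(rs/\varepsilon))}$, obtained by enumerating short conjunctions. Our contributions are these:

- **Derive a hierarchy from burstiness.** We attach a nonnegative score to each keyword set. Every high-scoring set can be reached from the empty set through high-scoring intermediate objects, and only polynomially many objects score highly.
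- **Optimize over all short conjunctions.** A greedy algorithm competes with every bounded-weight linear model on lift-normalized NCFs. The mechanism by which messages cause events may be arbitrary and may vary between locations.
- **Learn DNF and numerical precursors.** We obtain the theorem above, and a recovery theorem for signed linear combinations of NCFs.
- **Identify what the result depends on.** We give hardness results for three neighboring problems.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 develops the scores and features, and Section 5 gives the algorithms and their guarantees. Section 6 contains the lower bounds, and Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

**Rule ensemble learning.** Hierarchical kernel learning [3], [17] searches the lattice of conjunctions with an active set and certifies the solution it finds. The work [28] extends this approach to counts and to several locations. Song, Cai and Zhao [23] show that the admission rule of this active set is biased against long conjunctions. We use different features and a different objective, and we bound the number of candidates in advance.

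**Multiple-instance learning.** The OR model is due to Dietterich et al. [11], and its noisy-OR form appears in [21]. With independent instances it reduces to learning with one-sided noise [5]. With arbitrary dependence, learning even one rectangle is as hard as learning DNF [1]. Sabato and Tishby [22] bound the sample complexity for general bags, and Doran and Ray [12] model bags as samples from latent distributions. Their algorithmic results rely on a learner for the instance class, which is unavailable for DNF. Here the dependence within a bag is itself the source of efficiency.

**Learning DNF.** From uniform random examples, the known bound is quasi-polynomial [26]. Polynomial time is achievable with membership queries [15], with labeled random walks [7], and under smoothed product distributions [18], [13]. For correlated features, there are results for decision trees with local queries [2] and for juntas under smoothed Markov random fields [8]. Temporal correlation also helps gradient methods learn juntas [10]. All of these works observe the labels of individual instances.

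We borrow several ideas. Bshouty et al. [7] estimate sums of squared Fourier coefficients from correlated pairs. Kalai and Teng [19] show that random biases make the subsets of a heavy Fourier coefficient heavy. Kalai, Samorodnitsky and Teng [18] and Feldman [13] learn DNF from heavy coefficients alone, and Feldman does so by matching the coefficients of the hypothesis to those of the target. The prefix search of Section 5.2 is that of [14], [20]. The new ingredient is Lemma 2, which holds although the relevant statistics are not multilinear in the rates and no instance label is observed.

## 3 Problem Formulation

Let $V=\{1,\dots,n\}$ be the vocabulary. A message is a vector $x\in\{0,1\}^n$. A literal is $x_j$ or $1-x_j$, and a conjunction is a product of literals on distinct keywords. The NCF of $v\subseteq V$ in a bag $X$ is $\phi_v(X)=\sum_{x\in X}\prod_{j\in v}x_j$. We write $P_\theta$ for the product distribution with mean $\theta$.

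**Definition 1 (bursty bags).** Fix $c\in(0,1/2)$, $\sigma\in(0,1]$ and integers $m\le r$. A labeled bag $(X,Y)$ is generated as follows.

1. A state $\zeta$ is drawn from an arbitrary distribution. It determines a nonempty set of *threads*, with sizes $m_u\ge m$ that sum to at most $r$. For each thread $u$ it also determines a *trigger function* $f_u:\{0,1\}^n\to[0,1]$ and probability densities $\nu_{u,j}\le1/\sigma$ on $[c,1-c]$, for $j\in V$.
2. The rates $\theta_{u,j}\sim\nu_{u,j}$ are drawn independently.
3. Thread $u$ contributes $m_u$ independent messages from $P_{\theta_u}$.
4. Each message $x$ of thread $u$ fires independently with probability $f_u(x)$. The label $Y$ is 1 if some message fires, and 0 otherwise.

The state may encode the location, the date and any dependence among keywords and threads. A bounded density is a standard way to express a small perturbation in smoothed analysis [24]. A thread may be a conversation, a time window or the entire bag.

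The learner receives independent labeled bags, with the messages in random order. It knows $c,\sigma,m,r$, but it sees neither states nor rates. We assume that threads are marked until Lemma 4 removes this assumption. Throughout, $k\ge1$ bounds the length of conjunctions and $Z=1-Y$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $G$ | probability, given the rates, that a message of the selected thread does not fire |
| $w$ | probability, given the rates, that no message of the bag fires |
| $Q$, $q$ | law and mean of a message of the selected thread, given that it does not fire |
| $\mu_A$, $S(A)$ | central moment and score of a keyword set |
| $\mathrm{lift}_a$, $\Psi_a$ | normalized and centered features of a rule |
| $R$ | the bound $(2/c)^k$ on these features |

## 4 Model

### 4.1 Scores of conjunctions

Let $u$ be the thread of a uniformly random message of the bag. Condition on $\zeta$, on $u$ and on all the rates, and put
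$$\theta=\theta_u,\qquad g=1-f_u,\qquad G=\mathbb E_{P_\theta}g,\qquad Q=gP_\theta/G.$$
If $G=0$, put $Q=P_\theta$. The conditional probability of $Z=1$ is $w=w_0G^{m_u}\le G^m$, where $w_0\in[0,1]$ does not depend on $\theta$. For every function $\Phi$ of the messages of thread $u$,
$$\mathbb E[Z\Phi\mid\zeta,u,\text{rates}]=w\,\mathbb E_{Q^{\otimes m_u}}\Phi.\tag{1}$$
Thus a thread of an event-free bag is an independent sample from $Q$.

Let $q=\mathbb E_Qx$. A *star* is a triple $\pi=(B,j,C)$ in which $B,\{j\},C$ are disjoint subsets of $V$ with at most $k$ keywords in total. Define
$$\mu_A=\mathbb E_Q\prod_{l\in A}(x_l-q_l),\qquad \mu_\pi=\mu_B\prod_{l\in C}\mu_{\{j,l\}},$$
$$S(A)=\mathbb E[w\mu_A^2],\qquad S(\pi)=\mathbb E[w\mu_\pi^2].$$
All moments lie in $[-1,1]$. In particular, deleting elements of $C$ cannot lower the score of a star. Since scores are averages of squares, different locations cannot cancel each other.

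**Lemma 1.** *If $G>0$, then $|q_l-\theta_l|\le1-G$ and $|\mu_{\{j,l\}}|\le2(1-G)$ for all $j\ne l$. If $m\ge3k$, then $\sum_AS(A)\le1$ and $\sum_\pi S(\pi)\le3n$.*

Appendix A gives the proof.

### 4.2 The hierarchy induced by bursts

If $\mu_A$ is large, then changing one rate $\theta_j$, $j\in A$, must change the moments on $A\setminus\{j\}$. The change also moves the centers $q_l$ of the other keywords. Stars record this second effect.

**Lemma 2.** *Let $\tau\in(0,1]$, let $m\ge4kc^{-2}\ln(2/\tau)$, and put*
$$\kappa=2^{-10}\tau^5(\sigma c^2/320)^{2k}.\tag{2}$$
*Suppose $|A|\le k$ and $S(A)\ge\tau$. Then there are sets $A=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_L=\emptyset$ and stars $(A_{i+1},j_i,C_i)$, with $A_i=A_{i+1}\cup\{j_i\}\cup C_i$, all of which have score at least $\kappa$.*

Appendix B gives the proof. Only a constant factor is lost per keyword, which is what permits logarithmic $k$.

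### 4.3 Objective function

The *lift* of an itemset is its frequency divided by the product of the frequencies of its items [6]. We use a version in which these frequencies are estimated from disjoint messages.

A *rule* is a tuple $a=(a_1,\dots,a_k)$ of blanks and literals whose keywords are strictly increasing. Its keyword set is denoted $A(a)$. At most $3^k$ rules have a given keyword set.

Let $b=\lfloor(m-1)/k\rfloor$. For the $i$th message $x^{(i)}$, let $I_{i,1},\dots,I_{i,k}$ be the $k$ consecutive blocks of $b$ messages that follow it cyclically in its thread. For a literal $\ell$, set
$$\rho_{i,t}(\ell)=\min\Big\{\frac2c,\ \frac{b+1}{1+\sum_{i'\in I_{i,t}}\ell(x^{(i')})}\Big\}\in[1,2/c].$$
With products taken over the non-blank entries, define
$$\mathrm{lift}_a=\frac1{|X|}\sum_i\prod_ta_t(x^{(i)})\rho_{i,t}(a_t),\qquad 
\Psi_a=\frac1{|X|}\sum_i\prod_t\big(a_t(x^{(i)})\rho_{i,t}(a_t)-1\big).$$
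These features have three immediate properties.

- Both are at most $R=(2/c)^k$ in absolute value.
- $\mathrm{lift}_a$ is the sum of $\Psi_{a'}$ over the at most $2^k$ rules $a'$ obtained by blanking entries of $a$.
- $\mathrm{lift}_a=0$ if no message satisfies the conjunction $a$, and $\mathrm{lift}_a\ge1/r$ otherwise.

Our benchmark is the best logistic model of total weight at most $\Lambda$:
$$\mathcal L(h)=\mathbb E\big[\ln(1+e^{h(X)})-Yh(X)\big],\qquad 
\mathrm{OPT}=\min_{\|W\|_1\le\Lambda}\mathcal L\Big(\sum_aW_a\,\mathrm{lift}_a\Big).\tag{3}$$

### 4.4 Relationship to previous models

When all $f_u$ equal one Boolean function, Definition 1 has the labels of [11]. When $1-f_u(x)=\exp(-\sum_vW_v\prod_{j\in v}x_j)$, it gives
$$\Pr[Y=0\mid X,\zeta]=\exp\Big(-\sum_vW_v\phi_v(X)\Big).\tag{4}$$
This is the linear NCF score of [28] with an exponential link. The weights may depend on $\zeta$, and hence on the location.

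## 5 Optimization Algorithm

Put $H=1/(1+e^h)$. The derivative of $\mathcal L$ at $h$ in the direction $\Psi_a$ is
$$\nabla_a=\mathbb E[Z\Psi_a]-\mathbb E[H\Psi_a].$$
We find the large values of these two terms by separate searches.

### 5.1 Searching the labels

**Algorithm 1** Precursor search

*Require:* $k$, $\tau$ and labeled bags. To *test* a set or star, estimate its score and keep it if the estimate is at least $3\kappa/4$.

1. Keep the empty set.
2. Expand each kept object once:
   - for a set $B$ with $|B|<k$, test all stars $(B,j,\emptyset)$;
   - for a star $(B,j,C)$, test the set $B\cup\{j\}\cup C$ and all stars $(B,j,C\cup\{l\})$.
3. Abort if more than $1+8n/\kappa$ objects are ever kept. Otherwise return the kept sets.

**Theorem 1.** *Suppose $m\ge4kc^{-2}\ln(2/\tau)$. Algorithm 1 uses $O(\kappa^{-2}(k\log(2n)+\log(1/\delta)))$ bags and time $\mathrm{poly}(n,r,1/\kappa,\log(1/\delta))$. With probability at least $1-\delta$, it returns at most $1+2/\kappa$ sets, including every $A$ with $|A|\le k$ and $S(A)\ge\tau$.*

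Appendix C gives the proof.

### 5.2 Searching the current forecaster

Let $H$ be any function from marked bags to $[0,1]$. Shuffling the entries of keyword $j$ within each thread preserves the law of the bag. Let $E_j$ average over these shuffles. The $E_j$ are commuting orthogonal projections in $L^2$. Hence the operators
$$\Pi_A=\prod_{j\in A}(I-E_j)\prod_{j\notin A}E_j$$
are mutually orthogonal projections that sum to the identity.

For nonempty $B$, let $J(B)$ be the sum of $\|\Pi_AH\|_2^2$ over the sets $A$ whose $|B|$ smallest elements form $B$. With $B^-=\{j<\max B\}\setminus B$,
$$J(B)=\sum_{C\subseteq B}(-1)^{|C|}\,\mathbb E\big[H(X)H(X^{C\cup B^-})\big],$$
where $X^D$ is $X$ with the keywords in $D$ independently shuffled. So $J(B)$ can be estimated to within $\tau/4$ from unlabeled bags.

The *prefix search* starts from $\emptyset$ and extends each kept set of size less than $k$ by one larger keyword. It keeps a set if its estimate is at least $3\tau/4$. Extension cannot increase $J$, and the values of $J$ on sets of one size sum to at most 1. With accurate estimates, the search therefore keeps at most $2/\tau$ sets of each size and finds every $A$ with $|A|\le k$ and $J(A)\ge\tau$.

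**Lemma 3.** *Let $\tau\in(0,1]$ and $m\ge4kc^{-2}\ln(2k^2/\tau)$. For every rule $a$ with $A=A(a)\ne\emptyset$,*
$$|\mathbb E[Z\Psi_a]|\le R\big(\sqrt{S(A)}+2\sqrt\tau\big),\qquad |\mathbb E[H\Psi_a]|\le R\big(\sqrt{J(A)}+\sqrt\tau\big).$$

Appendix D gives the proof.

### 5.3 Solving the objective

We apply the Frank–Wolfe method with an approximate linear oracle [16]. Set
$$\Lambda'=2^k\Lambda,\qquad \xi=\frac{\varepsilon}{3\Lambda'},\qquad \tau=\Big(\frac{\xi}{10R}\Big)^2,\qquad \eta=\frac{\varepsilon}{2(\Lambda'R)^2}.\tag{5}$$

**Algorithm 2** Forecaster construction

1. Run Algorithm 1 and set $h=0$.
2. Repeat $\lceil\eta^{-1}\ln(3/\varepsilon)\rceil$ times:
   - run the prefix search on $H=1/(1+e^h)$;
   - for every rule whose keyword set is empty or is returned by either search, compute an estimate $\hat\nabla_a$ within $\xi/4$ of $\nabla_a$;
   - choose $a$ maximizing $|\hat\nabla_a|$, and set $h\leftarrow(1-\eta)h-\eta\,\mathrm{sign}(\hat\nabla_a)\Lambda'\Psi_a$.
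3. Return $h$.

### 5.4 Theoretical analysis

#### 5.4.1 Optimality for arbitrary triggers

**Theorem 2.** *Let $\Lambda\ge1$ and $\varepsilon,\delta\in(0,1/2)$. With $\tau$ as in (5), suppose that*
$$m\ge4kc^{-2}\ln(2k^2/\tau)=O\big(c^{-2}k\,(k\ln(1/c)+\ln(\Lambda/\varepsilon))\big).$$
*With probability at least $1-\delta$, Algorithm 2 returns $h$ with $\mathcal L(h)\le\mathrm{OPT}+\varepsilon$. Its running time is $\mathrm{poly}(n,r,\Lambda/\varepsilon,(c\sigma)^{-k},\log(1/\delta))$. Only $\mathrm{poly}(\Lambda/\varepsilon,(c\sigma)^{-k})\log(n/\delta)$ of its bags need labels.*

Appendix E gives the proof. Nothing is assumed about the trigger functions. For fixed $c,\sigma$ and $k=O(\log n)$, the time is polynomial, although (3) can have $n^{\Theta(\log n)}$ variables.

#### 5.4.2 Learning DNF

The perturbation separates the threads, so they need not be marked.

**Lemma 4.** *If $m\ge2$, a polynomial-time procedure recovers the threads of an unmarked bag, except with probability $2r^2e^{-\sigma^4n/5000}$.*

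**Theorem 3 (main theorem).** *Fix $c$ and $\sigma$. There is a constant $C_0=C_0(c)$ for which the following holds. Let $\varepsilon,\delta\in(0,1/2)$, let all trigger functions equal one unknown DNF formula with at most $s$ terms, and let $m\ge C_0\ln^2(rs/\varepsilon)$. Given $s$ and labeled bags without thread marks, an algorithm running in time $\mathrm{poly}(n,r,s,1/\varepsilon,1/\delta)$ returns, with probability at least $1-\delta$, a predictor $\hat Y$ such that*
$$\Pr[\hat Y(X)\ne Y]\le\varepsilon.$$

Appendix F proves both statements. The formula may have negations, overlapping terms and terms of any length. The exponent of the polynomial depends on $c$ and $\sigma$.

#### 5.4.3 Recovering numerical precursors

Consider model (4), with weights $W_v(\zeta)$ of either sign on sets of at most $k$ keywords. Suppose that
$$0\le\sum_vW_v(\zeta)\prod_{j\in v}x_j\le\Lambda/r\quad\text{for all }x\text{ and }\zeta,$$
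where $\Lambda\ge1$. Given $\gamma\in(0,1]$, call $v$ *leading* at $\zeta$ if $|W_v(\zeta)|\ge\gamma/r$ and every strict superset of $v$ has weight zero.

**Theorem 4.** *Let $p_0\in(0,1]$ and $\tau=p_0e^{-\Lambda}\big(\gamma(c/2)^k/(2r)\big)^2$. Suppose that $r\ge2(k+2)\Lambda^2R/\gamma$ and $m\ge4kc^{-2}\ln(2/\tau)$. With probability at least $1-\delta$, Algorithm 1 returns every $v$ with $|v|\ge2$ that is leading with probability at least $p_0$.*

Appendix G gives the proof. The theorem covers regional precursors and weights whose signs vary between locations. If every maximal conjunction is leading with probability at least $p_0$, the whole support lies among the singletons and the subsets of the returned sets.

## 6 Lower Bounds

A $\log n$-junta is a Boolean function of $\lfloor\log_2n\rfloor$ unknown variables among $n$. The best algorithm we know of for learning these from uniform examples takes time $n^{\Theta(\log n)}$ [25].

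**Theorem 5.** *Consider bags that consist of one thread.*

*(a) Suppose the prediction task of Theorem 3 can be solved in polynomial time when all rates equal $1/2$. Then $\log n$-juntas are learnable in polynomial time under the uniform distribution.*

*(b) Let the rates be independent and uniform on $[1/4,3/4]$. The conclusion of (a) also follows if the task can be solved in polynomial time from unlabeled bags together with independently drawn labeled messages.*

*(c) Take the rates of (b) and an odd bag size $r$. For an unknown $k$-set $A$, let the label be $Y_A=\mathrm{sign}\sum_{x\in X}\prod_{j\in A}(1-2x_j)$. A statistical query algorithm that reaches error $1/4$ with probability at least $1/2$ for every $A$, using $N$ queries of tolerance $\alpha$, must have $N\alpha^{-2}+4\ge\frac12\binom nk$.*

Appendix H gives the proof. Theorem 3 applies to the bags in (b). Unless juntas are easy, one OR label per bag is therefore computationally more useful than labels on independently drawn messages.

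In (c), the label is the sign of a linear combination of $2^k$ NCFs, which is the form of predictor used in [28]. Algorithms 1 and 2 use their data only through averages of bounded functions, so they are statistical query algorithms. No such algorithm extends our guarantees to arbitrary thresholds of NCFs.

## 7 Conclusion

Under bursty bags with OR labels, polynomial-size DNF precursors are learnable in polynomial time, whatever the dependence among the latent states of the threads. The reason is that event-free bags contain a searchable hierarchy of moments, even when the target has no hierarchy of its own.

The result has limits. The predictor labels bags and does not output a DNF formula, so it does not settle DNF learning from independent examples. The polynomial exponents are large, and we make no claim of practical speed. Whether threads of constant size suffice remains open.

## References

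[1] P. Auer, P. Long, and A. Srinivasan. Approximating hyper-rectangles: Learning and pseudorandom sets. *JCSS*, 57(3), 1998.

[2] P. Awasthi, V. Feldman, and V. Kanade. Learning using local membership queries. In *COLT*, 2013.

[3] F. Bach. Exploring large feature spaces with hierarchical multiple kernel learning. In *NIPS*, 2008.

[4] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[5] A. Blum and A. Kalai. A note on learning from multiple-instance examples. *Machine Learning*, 30, 1998.

[6] S. Brin, R. Motwani, and C. Silverstein. Beyond market baskets: Generalizing association rules to correlations. In *SIGMOD*, 1997.

[7] N. Bshouty, E. Mossel, R. O'Donnell, and R. Servedio. Learning DNF from random walks. *JCSS*, 71(3), 2005.

[8] G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. 2025.

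[9] K. Church and W. Gale. Poisson mixtures. *Natural Language Engineering*, 1(2), 1995.

[10] E. Cornacchia, D. Mikulincer, and E. Mossel. The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. arXiv:2605.10237, 2026.

[11] T. Dietterich, R. Lathrop, and T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. *Artificial Intelligence*, 89, 1997.

[12] G. Doran and S. Ray. Multiple-instance learning from distributions. *JMLR*, 17, 2016.

[13] V. Feldman. Learning DNF expressions from Fourier spectrum. In *COLT*, 2012.

[14] O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[15] J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *JCSS*, 55(3), 1997.

[16] M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

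[17] P. Jawanpuria, J. S. Nath, and G. Ramakrishnan. Generalized hierarchical kernel learning. *JMLR*, 16, 2015.

[18] A. Kalai, A. Samorodnitsky, and S.-H. Teng. Learning and smoothed analysis. In *FOCS*, 2009.

[19] A. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: A smoothed analysis. arXiv:0812.0933, 2008.

[20] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 22(6), 1993.

[21] O. Maron and T. Lozano-Pérez. A framework for multiple-instance learning. In *NIPS*, 1997.

[22] S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 13, 2012.

[23] X. Song, Z. Cai, and L. Zhao. Rethinking optimization methods for hierarchical feature selection. arXiv:2611.08991, 2026.

[24] D. Spielman and S.-H. Teng. Smoothed analysis: An attempt to explain the behavior of algorithms in practice. *CACM*, 52(10), 2009.

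[25] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *JACM*, 62(2), 2015.

[26] K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. In *COLT*, 1990.

[27] Y. Zhang, E. Levina, and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104(4), 2017.

[28] L. Zhao, F. Chen, and Y. Ye. Efficient learning with exponentially-many conjunctive precursors to forecast spatial events.

## Appendix A: Proof of Lemma 1

Since $GQ\le P_\theta$, the total variation distance between $Q$ and $P_\theta$ is at most $1-G$. This bounds $|q_l-\theta_l|$. The function $(x_j-q_j)(x_l-\theta_l)$ takes values in $[-1,1]$, has mean $\mu_{\{j,l\}}$ under $Q$, and has mean zero under $P_\theta$. This bounds $|\mu_{\{j,l\}}|$.

For independent $x,x'\sim Q$,
$$\sum_A\mu_A^2=\mathbb E\prod_l\big(1+(x_l-q_l)(x'_l-q_l)\big).$$
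Every factor is positive and $Q\le P_\theta/G$. The sum is therefore at most
$$G^{-2}\prod_l\big(1+(\theta_l-q_l)^2\big)\le G^{-2}e^{\|q-\theta\|^2}.$$
Relative entropy is superadditive with respect to a product measure. Together with Pinsker's inequality, this gives $2\|q-\theta\|^2\le\mathrm{KL}(Q\|P_\theta)\le\ln(1/G)$. Hence $\sum_A\mu_A^2\le G^{-5/2}$.

In particular $\sum_{l\ne j}\mu_{\{j,l\}}^2\le G^{-5/2}$. For fixed $j$, it follows that
$$\sum_{B,C}\mu_{(B,j,C)}^2\le G^{-5/2}\sum_{t=0}^{k-1}\frac{G^{-5t/2}}{t!}\le eG^{-5k/2}.$$
Multiply both bounds by $w\le G^{3k}$, take expectations, and sum the second over $j$. Outcomes with $G=0$ have $w=0$ and contribute nothing. ∎

## Appendix B: Proof of Lemma 2

**Step 1: changing one rate.** Let $A$ be any nonempty set of at most $k$ keywords, let $j\in A$, and put $D=A\setminus\{j\}$. Let $\theta'$ differ from $\theta$ only in coordinate $j$, with $\theta'_j\in[c,1-c]$. Primes denote quantities computed at $\theta'$. Assume $G,G'>0$.

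Put $\lambda=\theta'_j(1-\theta_j)/\big(\theta_j(1-\theta'_j)\big)$. Then $Q'$ is proportional to $\lambda^{x_j}Q$, so
$$Q'=\big(1+\alpha(x_j-q_j)\big)Q,\qquad \alpha=\frac{\lambda-1}{1-q_j+\lambda q_j}.$$
The denominator lies between $1$ and $\lambda$. Thus
$$|\theta_j-\theta'_j|\le1-\min(\lambda,1/\lambda)\le|\alpha|\le\max(\lambda,1/\lambda)-1\le c^{-2}.$$
Symmetrically, $Q=(1+\alpha'(x_j-q'_j))Q'$ with $|\alpha'|\le c^{-2}$. Hence $q_l-q'_l=\alpha'\mu'_{\{j,l\}}$ for $l\ne j$.

We compute $\mathbb E_{Q'}\prod_{l\in D}(x_l-q_l)$ in two ways: first from the formula for $Q'$, and then by expanding around $q'$. This gives
$$\mu_D+\alpha\mu_A=\sum_{C\subseteq D}(-\alpha')^{|C|}\mu'_{(D\setminus C,j,C)}.$$
Consequently,
$$|\theta_j-\theta'_j|\,|\mu_A|\le|\mu_D|+\sum_{C\subseteq D}c^{-2|C|}\,\big|\mu'_{(D\setminus C,j,C)}\big|.\tag{6}$$

**Step 2: a weighted inequality.** Generate each $\theta_l$ as the $U_l$-quantile of $\nu_{u,l}$, with independent uniform variables $U_l$. Put
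$$d_l=\min(U_l,1-U_l),\qquad d_B=\prod_{l\in B}d_l,\qquad \bar w=w\,\mathbf 1[w\ge\tau/2].$$
Define the seminorm $\|\Phi\|_*=(\mathbb E[\bar w\Phi^2])^{1/2}$, and let
$$N(B)=\|d_B\mu_B\|_*,\qquad N(B,j,C)=\|d_B\mu_{(B,j,C)}\|_*.$$
The score of each set or star is at least the square of its $N$-value.

Condition on $\zeta$, $u$ and all rates other than $\theta_j$. Since $G$ is affine in $\theta_j$, the weight $\bar w$ is monotone in $U_j$. If it is nonincreasing, put $U'_j=U_j/2$. Otherwise put $U'_j=(1+U_j)/2$. Let $\theta'_j$ be the corresponding quantile. Then:

- $\bar w'\ge\bar w$, so $G,G'>0$ wherever $\bar w>0$;
- $|\theta_j-\theta'_j|\ge\sigma|U_j-U'_j|\ge\sigma d_j/2$, by the density bound;
- $U'_j$ has density at most 2.

The first and third properties give $\mathbb E[\bar w\Phi'^2]\le\mathbb E[\bar w'\Phi'^2]\le2\,\mathbb E[\bar w\Phi^2]$ for every function $\Phi$ of $\zeta$, $u$ and the rates.

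Multiply (6) by $d_D$, use $d_D\le d_{D\setminus C}$, and take seminorms. Since $N(D)=N(D,j,\emptyset)$ and $2(1+\sqrt2)<5$, we obtain
$$N(A)\le\frac5\sigma\sum_{C\subseteq D}c^{-2|C|}N(D\setminus C,j,C).\tag{7}$$

**Step 3: one step down.** The numbers $2^{-|C|-1}/\binom k{|C|}$, for $C\subseteq D$, sum to at most 1. By (7), some $C$ satisfies, with $B=D\setminus C$,
$$N(B,j,C)\ge\frac\sigma{10}\,\frac{(c^2/2)^{|C|}}{\binom k{|C|}}\,N(A)\ge\frac\sigma{10}\Big(\frac{c^2}4\Big)^kN(A).\tag{8}$$
Wherever $\bar w>0$ we have $G^m\ge\tau/2$, and so
$$1-G\le\frac{\ln(2/\tau)}m\le\frac{c^2}{4k}.\tag{9}$$
Lemma 1 then gives $N(B,j,C)\le(c^2/(2k))^{|C|}N(B)$. Combining this with the first inequality of (8) and $\binom k{|C|}\le k^{|C|}$ yields
$$N(B)\ge\frac\sigma{10}N(A).\tag{10}$$

Now start from the set $A$ of the lemma and repeat this step until the empty set is reached. There are at most $k$ steps. By (8) and (10), every set and star encountered has $N$-value at least $(\sigma c^2/40)^kN(A)$.

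**Step 4: the starting value.** From $S(A)\ge\tau$ we get $\mathbb E[\bar w\mu_A^2]\ge\tau/2$. To remove the factor $d_A$ we use a negative moment, as in [19]. Since $\mathbb E\,d_l^{-1/2}=\sqrt8$, Markov's inequality gives $\Pr[d_A<z]\le\sqrt{8^kz}$. For $z=\tau^2/(16\cdot8^k)$, this probability is at most $\tau/4$. As $\bar w\mu_A^2\le1$,
$$N(A)^2\ge z^2\tau/4=2^{-10}\tau^5\,64^{-k}.$$
Multiplying by $(\sigma c^2/40)^{2k}$ gives (2). ∎

## Appendix C: Proof of Theorem 1

For $B=\{l_1,\dots,l_p\}$ and independent messages $x^{(0)},\dots,x^{(p)}$ from $Q$, the product
$$\prod_{t=1}^p\big(x^{(0)}_{l_t}-x^{(t)}_{l_t}\big)$$
lies in $[-1,1]$ and has mean $\mu_B$. Multiplying such estimators on disjoint messages gives an unbiased estimator of $\mu_\pi$ from at most $3k$ messages.

The hypothesis implies $m\ge6k$. We can therefore form two copies of the estimator from disjoint messages of thread $u$. By (1), their product times $Z$ is an unbiased estimator of the score, with values in $[-1,1]$.

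There are at most $2(3n)^k$ sets and stars on at most $k$ keywords. By Hoeffding's inequality, the stated sample estimates all their scores within $\kappa/4$, with probability at least $1-\delta$. Assume this event.

Every object kept after a test has score at least $\kappa/2$. By Lemma 1, at most $1+2/\kappa$ sets and $1+8n/\kappa$ objects are kept, so the algorithm does not abort. Each kept object causes at most $n+1$ tests, which gives the running time.

Every tested object of score at least $\kappa$ is kept. Consider the chain of Lemma 2, and suppose $A_{i+1}$ is kept. Every star $(A_{i+1},j_i,C')$ with $C'\subseteq C_i$ has score at least $\kappa$. The algorithm therefore reaches $(A_{i+1},j_i,C_i)$ by adding one element at a time, and then keeps $A_i$. Induction from the empty set finishes the proof. ∎

## Appendix D: Proof of Lemma 3

Put $\beta=e^{-c^2(b+1)/8}$. Since $b+1\ge m/k$, the hypothesis gives $k\beta\le\sqrt\tau$.

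Fix a message $i$, a slot $t$ and a literal $\ell$. Let $y=\ell(x^{(i)})$ and $\rho=\rho_{i,t}(\ell)$. Let $M$ count the messages of $\{i\}\cup I_{i,t}$ that satisfy $\ell$. Whenever these $b+1$ bits are exchangeable,
$$\mathbb E[y\rho\mid M]=\min\Big\{1,\frac{2M}{c(b+1)}\Big\}.\tag{11}$$
If they are independent with mean at least $3c/4$, Hoeffding's inequality gives $\Pr[M<c(b+1)/2]\le\beta$. Hence
$$1-\beta\le\mathbb E[y\rho]\le1.\tag{12}$$

**The label term.** The blocks are disjoint, so (1) gives
$$\mathbb E[Z\Psi_a]=\mathbb E\Big[w\,\mathbb E_Q\prod_t\big(a_t(x)\bar\rho_t-1\big)\Big],$$
where $\bar\rho_t$ is the mean of $\rho_{i,t}(a_t)$ under $Q$. Outcomes with $w<\tau/2$ contribute at most $\tau R$.

On the other outcomes, (9) and Lemma 1 give $p_t:=\mathbb E_Qa_t(x)\ge3c/4$. By (12), $|\bar\rho_t-1/p_t|\le\beta/p_t\le2\beta/c$. Replacing each $\bar\rho_t$ by $1/p_t$ therefore changes the product by at most $k\beta R$. After this replacement the product has mean $\pm\mu_A/\prod_tp_t$, whose absolute value is at most $R|\mu_A|$. Finally, $\mathbb E[w|\mu_A|]\le\sqrt{S(A)}$. Adding these contributions proves the first bound.

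**The forecaster term.** Each factor $\psi=y\rho-1$ of $\Psi_a$ depends on the entries of a single keyword $j$. By (11), $E_j\psi\le0$. Applying (12) under $P_\theta$ gives $\mathbb E|E_j\psi|=-\mathbb E\psi\le\beta$, conditionally on $\zeta$.

Form $\tilde\Psi_a$ by replacing every factor $\psi$ with $\psi-E_j\psi$. The new factors are also bounded by $2/c$ in absolute value. Hence $|\tilde\Psi_a|\le R$ and $\mathbb E|\Psi_a-\tilde\Psi_a|\le k\beta R$.

Moreover, $E_j\tilde\Psi_a=0$ for $j\in A$, and $E_j\tilde\Psi_a=\tilde\Psi_a$ for $j\notin A$. Thus $\Pi_A\tilde\Psi_a=\tilde\Psi_a$, and
$$|\mathbb E[H\tilde\Psi_a]|\le R\,\|\Pi_AH\|_2\le R\sqrt{J(A)}.$$
The second bound follows. ∎

## Appendix E: Proof of Theorem 2

One labeled sample of size $O(R^2\xi^{-2}(k\log(2n)+\log(1/\delta)))$ estimates all the quantities $\mathbb E[Z\Psi_a]$ within $\xi/8$. Apart from Algorithm 1, every other estimate uses fresh unlabeled bags. By Theorem 1, Hoeffding's inequality and a union bound, all estimates and searches succeed with probability at least $1-\delta$, within the stated resources. Assume this event.

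A rule that is not examined in some iteration has $S(A(a))<\tau$ and $J(A(a))<\tau$. Lemma 3 then gives $|\nabla_a|\le5R\sqrt\tau=\xi/2$. Allowing for estimation error, the selected rule satisfies
$$\mathrm{sign}(\hat\nabla_a)\nabla_a\ge\max_{a'}|\nabla_{a'}|-\xi.$$

Let $h^*$ attain OPT. It is a combination of the $\Psi_a$ with total weight at most $\Lambda'$, and so is every iterate. For $h^+=-\mathrm{sign}(\hat\nabla_a)\Lambda'\Psi_a$, we therefore have
$$\mathbb E[(Z-H)(h^+-h)]\le\mathbb E[(Z-H)(h^*-h)]+\Lambda'\xi\le\mathrm{OPT}-\mathcal L(h)+\varepsilon/3,$$
where the last step uses convexity.

The logistic loss has second derivative at most $1/4$, and $|h^+-h|\le2\Lambda'R$. So one iteration replaces the gap $\Delta=\mathcal L(h)-\mathrm{OPT}$ by at most
$$(1-\eta)\Delta+\frac{\eta\varepsilon}3+\frac{\eta^2(\Lambda'R)^2}2=(1-\eta)\Delta+\frac{7\eta\varepsilon}{12}.$$
Initially $\Delta\le\ln2$. After the prescribed number of iterations, $\Delta\le\varepsilon/3+7\varepsilon/12<\varepsilon$. ∎

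## Appendix F: Proofs of Lemma 4 and Theorem 3

**Lemma 4.** We compare messages through their inner products with other messages, as in [27]. Put $z=\sigma^2n/100$.

Given the rates, the inner product of two distinct messages is within $z$ of the inner product of their rate vectors, except with probability $2e^{-\sigma^4n/5000}$.

A density bounded by $1/\sigma$ has variance at least $\sigma^2/12$. So for distinct threads, $\mathbb E[(\theta_{u,j}-\theta_{u',j})^2\mid\zeta]\ge\sigma^2/6$. By Hoeffding's inequality, $\|\theta_u-\theta_{u'}\|^2\ge\sigma^2n/12$, except with probability $e^{-\sigma^4n/72}$.

A union bound shows that all these estimates hold outside an event of the stated probability. Declare two messages $i,i'$ to be in the same thread if
$$\big\langle x^{(i)}-x^{(i')},\ x^{(p)}-x^{(p')}\big\rangle\le4z\quad\text{for all }p,p'\notin\{i,i'\}.$$
Messages of the same thread pass this test. For messages of different threads, take $p$ in the thread of $i$ and $p'$ in the thread of $i'$. The inner product is then at least $\sigma^2n/12-4z>4z$, so the test fails. ∎

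**Theorem 3.** First suppose that threads are marked. Put
$$\varepsilon_0=\varepsilon/10,\qquad k=\lceil c^{-1}\ln(rs/\varepsilon_0^2)\rceil,\qquad M=\ln(1/\varepsilon_0),\qquad \Lambda=M(2rs+1).$$
Call a term short if it has at most $k$ literals. Represent each short term by a rule, and consider
$$h^*=M\Big(2r\sum_{a\text{ short}}\mathrm{lift}_a-1\Big).$$
Its total weight is at most $\Lambda$, because the all-blank rule has lift 1. There are three cases.

- Some message satisfies a short term. Then $Y=1$ and $h^*\ge M$, so the loss is at most $\varepsilon_0$.
- No message satisfies any term. Then $Y=0$ and $h^*=-M$, so the loss is at most $\varepsilon_0$.
- Only long terms are satisfied. This has probability at most $rs(1-c)^k\le\varepsilon_0^2$, and the loss is at most $M+1\le1/\varepsilon_0$.

Hence $\mathrm{OPT}\le2\varepsilon_0$.

Apply Theorem 2 with accuracy $\varepsilon_0$ and failure probability $\delta/2$. Since $k$ and $\ln(\Lambda/\varepsilon_0)$ are $O_c(\ln(rs/\varepsilon))$, its condition on $m$ holds for a suitable $C_0(c)$, and its running time is polynomial. Predict 1 when $h\ge0$. Each mistake incurs loss at least $\ln2$, so the error is at most $3\varepsilon_0/\ln2<\varepsilon/2$.

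Now suppose that threads are unmarked. Let $N$ be the polynomial number of bags used above. If
$$2r^2e^{-\sigma^4n/5000}\le\frac{\varepsilon\delta}{2N},$$
apply Lemma 4 to every training bag and to the test bag. This adds at most $\delta/2$ to the failure probability and at most $\varepsilon/2$ to the error.

Otherwise $n\le5000\sigma^{-4}\ln(4r^2N/(\varepsilon\delta))$, so $3^n$ is polynomial in the parameters. Draw $\lceil3^n\varepsilon^{-1}\ln(3^n/\delta)\rceil$ bags, and discard every conjunction that occurs in a bag with $Y=0$. Predict 1 when a surviving conjunction occurs. All true terms survive, so there are no false negatives. With probability at least $1-\delta$, each survivor causes a false positive with probability at most $\varepsilon/3^n$. The total error is at most $\varepsilon$. ∎

## Appendix G: Proof of Theorem 4

Fix a state at which $v$ is leading, where $|v|\ge2$. Write $p(x)=\sum_{v'}W_{v'}\prod_{j\in v'}x_j$ and $z=\Lambda/r\le1$. Then $g=e^{-p}$, so $|g-1+p|\le z^2/2$ and $1-G\le z$. Lemma 1 gives $|q_l-\theta_l|\le z$.

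In the identity
$$G\mu_v=\mathbb E_{P_\theta}\Big[g\prod_{l\in v}(x_l-q_l)\Big],$$
split $g$ into $1$, $-p$ and the remainder. The constant contributes at most $z^{|v|}\le z^2$ in absolute value, and the remainder at most $z^2/2$. In the term with $p$, replacing $q$ by $\theta$ costs at most $kz^2$. Because no strict superset of $v$ has nonzero weight,
$$\mathbb E_{P_\theta}\Big[p\prod_{l\in v}(x_l-\theta_l)\Big]=W_v\prod_{l\in v}\theta_l(1-\theta_l).$$
Therefore
$$|\mu_v|\ge|G\mu_v|\ge\frac{\gamma(c/2)^k}r-(k+2)z^2\ge\frac{\gamma(c/2)^k}{2r}.$$
Also $w\ge e^{-\Lambda}$. If such states have probability at least $p_0$, then $S(v)\ge\tau$, and Theorem 1 applies. ∎

## Appendix H: Proof of Theorem 5

**(a) and (b).** Let $F$ be a $\log n$-junta and take $r=n$. Add $d=\lceil\log_{4/3}(2r)\rceil$ gate keywords $y_1,\dots,y_d$, and put
$$f(x,y)=F(x)\,y_1\cdots y_d.$$
This is a DNF formula with at most $n$ terms. For $\varepsilon=1/\mathrm{poly}(n)$ and large $n$, the thread size $m=r$ meets the condition of Theorem 3.

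In both settings a single message is uniform. Uniform examples of $F$, with fresh gate bits, therefore simulate the labeled bags of (a) and the labeled messages of (b). Unlabeled bags can be sampled directly.

Let $\mathcal E$ be the event that the first message has all gate bits equal to 1 and no other message does. The product $p$ of the gate rates satisfies $rp\le1/2$ and $\mathbb Ep=2^{-d}$. Hence
$$\Pr[\mathcal E]\ge\mathbb E[p(1-rp)]\ge2^{-d-1}=1/\mathrm{poly}(n).$$
The event $\mathcal E$ is independent of the non-gate keywords. On $\mathcal E$, the label is $F$ evaluated at the first message.

To predict $F(x)$, sample a bag conditioned on $\mathcal E$ and on its first message having non-gate part $x$, and apply the bag predictor. Rejection sampling does this in expected polynomial time, once for the gate keywords together and once for each other keyword. For uniform $x$, the error is at most $2^{d+1}\varepsilon$. Taking $\varepsilon$ inverse-polynomially small gives any desired accuracy.

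**(c).** Complementing keyword $j$ in all messages preserves the law of the bag. It negates $Y_A$ exactly when $j\in A$. The functions $Y_A$ are therefore orthonormal, and we can use the argument of [4].

Write a query with values in $[-1,1]$ as $\varphi_0(X)+Y\varphi_1(X)$, and answer it with $\mathbb E\varphi_0$. By Bessel's inequality, this answer is invalid for at most $\alpha^{-2}$ sets $A$. The final hypothesis has correlation at least $1/2$ with at most four of the $Y_A$.

For each fixed choice of its random bits, the algorithm thus succeeds on at most $N\alpha^{-2}+4$ targets. Averaging over the random bits proves the claim. ∎
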